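# The Price of Properness in Making the Gradient Small

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $F$ be convex and $H$-smooth, with a minimizer in a known ball of radius $R$, and suppose its stochastic gradients have variance $\sigma^2$. Foster et al. (2019) showed that $\tilde O(\sigma^2/\epsilon^2)$ samples suffice to find a point with $\|\nabla F(x)\|\le\epsilon$, with smoothness entering only logarithmically. Their output may leave the ball. We show that this freedom is essential. If the output must stay in the ball, the complexity in high dimension is $\Theta(\sigma^2HR/\epsilon^3)$. If it must also respect one sign constraint that the minimizer is known to satisfy, the complexity is $\Theta(\sigma^2H^2R^2/\epsilon^4)$.

More generally, we determine the sample complexity up to logarithmic factors for every compact convex set and every allowed violation of it, in terms of the local entropy of the set's slices. For the ball in fixed dimension $d\ge2$, we show that the stochastic first-order complexity is $\tilde\Theta\big((\sigma^2/\epsilon^2)(HR/\epsilon)^{1-1/d}\big)$. Consequently, its decomposition into deterministic complexity plus sample complexity fails by an exponential margin, already in the plane.

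## 1 Introduction

Guarantees in convex optimization usually begin with a promise that a minimizer lies in a known convex set $K$, most often a ball around the initial point. Borrowing a term from learning theory, call an algorithm *proper* if its output also lies in $K$. When the goal is a small function value, projected methods are proper and attain the usual optimal rates.

For the goal of a small gradient, the best stochastic methods use the recursive regularization of Allen-Zhu (2018). Write $N=\sigma^2/\epsilon^2$ and $\kappa=HR/\epsilon$. Foster et al. (2019) proved that the sample complexity is $\tilde\Theta(N)$ and that the stochastic first-order complexity is $\tilde\Theta(\sqrt\kappa+N)$. They drew two conclusions: learning a stationary point requires almost no smoothness, and the stochastic first-order complexity is the sum of the deterministic and sample complexities. Their algorithms are not proper. This paper determines how close to proper such algorithms can be.

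Later work sharpened the deterministic rates (Lan et al., 2023) and extended recursive regularization to minimax problems (Chen and Luo, 2024). For non-smooth Lipschitz losses, Areces et al. (2026a,b) obtain a stationarity residual of $O(\sqrt{d/m})$ from $m$ samples, and a lower bound of order $\sqrt{\log(d/m)/m}$. When this literature allows constraints, it measures the gradient mapping or the gradient modulo the normal cone. A large gradient perpendicular to the boundary is then acceptable. In our setting the gradient vanishes somewhere in $K$, and we ask for the gradient itself to be small. This is the relevant goal when its coordinates are moment conditions to be met and $K$ encodes a norm budget or known signs. We know of no earlier lower bound for this problem beyond those for unrestricted outputs.

| Output must lie in | Sample complexity | Stochastic first-order complexity |
|---|---|---|
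| $\mathbb R^d$, $d$ large (Foster et al., 2019) | $\tilde\Theta(N)$ | $\tilde\Theta(\sqrt\kappa+N)$ |
| Ball, fixed $d\ge2$ | $\tilde O(N)$ (Theorem 3) | $\tilde\Theta(N\kappa^{1-1/d})$ (Theorems 1, 2) |
| Ball, $d\ge\kappa$ | $\Theta(N\kappa)$ (Corollary 1) | $\Theta(N\kappa)$ (Corollary 1) |
| Half-ball, $d\ge\kappa^2$ | $\Theta(N\kappa^2)$ (Corollary 1) | $\Theta(N\kappa^2)$ (Corollary 1) |
| Any compact convex $K$ | $\tilde\Theta(N\Lambda_K)$ (Theorems 3, 4) | $\Omega(N\Lambda_K)$ and $O(N\kappa^2)$ |

*Table 1: The cost of finding an $\epsilon$-stationary point in a set that contains an exact one. Here $\Lambda_K=\Lambda_K(\epsilon/H)$ is the slice complexity of Section 4. Lower bounds assume that $N$, $\kappa$ and, where it appears, $\Lambda_K$ exceed absolute constants.*

### 1.1 Contributions

- We characterize the sample complexity of proper and nearly proper algorithms for every compact convex set.
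- We determine the stochastic first-order complexity for the ball, up to logarithmic factors in each fixed dimension $d\ge2$ and up to constants when $d\ge\log\kappa$.
- We show that neither conclusion of Foster et al. extends to proper algorithms, even on their own function class.

**Polynomial dependence on smoothness.** Foster et al. discuss two baselines that recursive regularization beats: $\epsilon^{-4}$, from minimizing the function value, and $\epsilon^{-3}$, from regularizing once. These are the optimal proper rates for the half-ball and the ball, respectively. The transition to the improper rate is gradual. In high dimension, allowing outputs of norm $(1+\gamma)R$, for small $\gamma\ge1/\kappa$, gives sample complexity $\tilde\Theta(N/\gamma)$. An exponential gap between proper and improper learning is also known for logistic regression (Hazan et al., 2014; Foster et al., 2018), where the improper learner leaves the class of linear predictors. Here it only enlarges the radius.

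**A geometric characterization.** The hard part of $K$ is its nearly flat boundary. What matters is how many well-separated points fit into a slice of depth about $\epsilon/H$. We build a hard instance from any such configuration, and we give an algorithm that succeeds whenever none exists.

**Failure of the decomposition.** For a disc in the plane, $O(\log\kappa)$ exact gradients suffice, and so do $N\operatorname{polylog}\kappa$ samples. Yet $\Omega(N\sqrt\kappa)$ stochastic gradients are necessary, even under additive Gaussian noise.

## 2 Setup

Norms are Euclidean. We write $B(c,r)$ for a closed ball, $B=B(0,1)$, and $B^+=\{x\in B:x_1\ge0\}$.

**Function classes.** Fix a known nonempty compact convex set $K\subseteq RB\subset\mathbb R^d$. We consider convex functions $F:\mathbb R^d\to\mathbb R$ with $H$-Lipschitz gradient such that $\nabla F(x^*)=0$ for some $x^*\in K$. For $K=RB$, this is the domain-bounded class of Foster et al.

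**Oracle classes.** Let $F=\mathbb E f(\cdot;z)$, where $\mathbb E\|\nabla f(x;z)-\nabla F(x)\|^2\le\sigma^2$ for every $x$.

1. The *deterministic* oracle returns $F(x)$ and $\nabla F(x)$.
2. The *local* (stochastic first-order) oracle returns $f(x;z)$ and $\nabla f(x;z)$ for a fresh $z$.
3. The *global* oracle returns the whole function $f(\cdot;z)$ for a fresh $z$. As in the upper bounds of Foster et al., these losses are assumed convex.

Queries may be made anywhere in $\mathbb R^d$.

**Minimax oracle complexity.** For $\rho\ge0$, let $K_\rho=K+\rho B$. Let $\mathsf m^{\rm det}(K,\rho)$, $\mathsf m^{\rm loc}(K,\rho)$ and $\mathsf m^{\rm glob}(K,\rho)$ be the least number of calls to the respective oracle with which a randomized algorithm can always output $\hat x\in K_\rho$ and guarantee $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$. Proper algorithms have $\rho=0$. Clearly $\mathsf m^{\rm glob}\le\mathsf m^{\rm loc}$. Throughout,
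$$N=\frac{\sigma^2}{\epsilon^2},\qquad \kappa=\frac{HR}{\epsilon},\qquad w=\rho+\frac\epsilon H,$$
and we assume $\sigma\ge40\epsilon$ and $w\le R/2$. The quantity $w$ is the effective slack, since a move of length $\epsilon/H$ changes the gradient by at most $\epsilon$. Implied constants are absolute unless they carry a subscript $d$.

**Recap: known upper bounds.** We use three published results.

**Fact 1** (Ghadimi and Lan, 2012, Proposition 9). If $G$ is $H'$-smooth and $\lambda$-strongly convex, then AC-SA on $K$ with $m$ local queries returns $\hat x\in K$ with $\mathbb E G(\hat x)-\min_KG=O\big(H'R^2/m^2+\sigma^2/(\lambda m)\big)$.

**Fact 2** (Foster et al., 2019, Corollary 2). Let $\Phi$ be convex and $H'$-smooth, with a minimizer within distance $r$ of a known point, and let $\delta\le\sigma$. Then $O\big((\sigma^2/\delta^2)\log^3(2+H'r/\delta)\big)$ convex sample losses suffice to find $y\in\mathbb R^d$ with $\mathbb E\|\nabla\Phi(y)\|\le\delta$.

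**Fact 3** (median of means; Nemirovski and Yudin, 1983). For $\delta\le\sigma$ and $\alpha\le1/2$, $O\big((\sigma^2/\delta^2)\log(1/\alpha)\big)$ stochastic gradients at $x$ give a vector within $\delta$ of $\nabla F(x)$ with probability at least $1-\alpha$. We call such a vector a *$\delta$-accurate gradient*.

## 3 Stochastic First-Order Complexity of Proper Algorithms

Projected methods give the following baselines.

**Proposition 1.** *For every $K$, $\mathsf m^{\rm loc}(K,0)=O(N\kappa^2)$. For the ball, $\mathsf m^{\rm loc}(RB,0)=O(N\kappa)$ and $\mathsf m^{\rm det}(RB,0)=O(d\log\kappa)$.*

In low dimension, one can do better by combining optimization with exhaustive search.

**Theorem 1.** *For every $d\ge2$,*
$$\mathsf m^{\rm loc}(RB,\rho)=O_d\big(N(R/w)^{1-1/d}\log^6\kappa\big).$$

The algorithm first uses a few gradients of accuracy about $\epsilon/\tau$ to approximate a level set by an ellipsoid. It then tries about $(R/(w\tau^2))^{d-1}$ starting points on each of logarithmically many spheres, using gradients of accuracy about $\epsilon$. The two costs balance at $\tau^2=(R/w)^{1-1/d}$. Details are in Appendix A. The resulting exponent is optimal.

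**Theorem 2.** *For every $d\ge2$, if $R/w$ exceeds an absolute constant, then*
$$\mathsf m^{\rm loc}(RB,\rho)=\Omega\big(N(R/w)^{1-1/d}\big).$$
*The constant does not depend on $d$. The bound holds with convex $H$-smooth losses and additive Gaussian gradient noise.*

In the hard instance, the gradient is large throughout the ball except near one hidden point of the sphere. Near-stationary points are plentiful just outside the ball, but they reveal little about that point. An algorithm must either detect a very small slope toward it or inspect many locations separately. The proof is in Appendix C.

## 4 Sample Complexity of Proper Algorithms

For a unit vector $\nu$, define the depth function and the slice of depth $w$ by
$$t_\nu(x)=\max_{y\in K}\langle\nu,y-x\rangle,\qquad S(\nu,w)=\{x\in K:t_\nu(x)\le w\}.$$
Let $M_K(w,r)$ be the largest size of a set with pairwise distances at least $r/2$ that lies in $S(\nu,w)\cap B(c,r)$ for some $\nu$ and $c$. The **slice complexity** of $K$ is
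$$\Lambda_K(w)=\sup_{r>0}\ \min\Big\{\frac{r^2}{w^2},\ \log M_K(w,r)\Big\}.$$
This definition resembles the local entropy equations of minimax estimation (Le Cam, 1973; Yang and Barron, 1999), with slices in place of the whole parameter set.

**Theorem 3.** *For every $K$ and $\rho$,*
$$\mathsf m^{\rm glob}(K,\rho)=O\big(N(1+\Lambda_K(w))\log^5\kappa\big).$$

The algorithm applies the improper method of Fact 2 to a penalized objective. If the result is close to $K$, its projection is near-stationary. Otherwise, its direction from $K$ identifies a thin slice containing $x^*$, and we recurse on a net of that slice. All branches at the same level share their samples.

> **Algorithm 1: Recursive slicing**
>
> Set $\tau=\sqrt{1+\Lambda_K(w)}$, $\delta=\epsilon/(256\tau)$, $J=\lceil\log_2(R/w)\rceil$, $k=\lceil\log_2(12\kappa(J+1))\rceil$ and $\mathcal C_0=\{0\}$.
>
> For $j=0,\dots,J$, set $r=2^{-j}R$ and draw $k$ fresh batches. For each $c\in\mathcal C_j$ and each batch:
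>
> 1. Obtain $y$ by applying Fact 2, with target $\delta/2$, to
> $$\Phi_{c,r}(x)=F(x)+\frac{\epsilon}{2w}\operatorname{dist}(x,K)^2+\frac{\delta}{2r}\|x-c\|^2.$$
> 2. Record the projection of $y$ onto $K_\rho$ as a candidate.
> 3. If $y\notin K$ and $r>\tau w$, let $\nu$ be the unit vector along $y-\Pi_K(y)$. Add a maximal $(r/2)$-separated subset of $S(\nu,r/\tau)\cap B(c,r)$ to $\mathcal C_{j+1}$.
>
> Estimate the gradients of all candidates on one fresh sample, using Fact 3. Return the candidate whose estimate has the smallest norm.

The analysis is in Appendix B. The matching lower bound holds for each individual set.

**Theorem 4.** *For every $K$ and $\rho$ such that $\Lambda_K(w)$ exceeds an absolute constant,*
$$\mathsf m^{\rm glob}(K,\rho)=\Omega\big(N\Lambda_K(w)\big).$$

Each informative loss in the construction slopes toward the boundary of $K$, except on nearly flat patches around a random subset of a packing. The patch around $x^*$ is always present, and each other patch is present half the time. A small sample leaves many patches indistinguishable from the true one.

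Random subsets of this kind were used against empirical risk minimization by Shalev-Shwartz et al. (2009) and Feldman (2016), and for subdifferentials by Tian and Royset (2025) and Areces et al. (2026a,b). We also hide information in rare samples, as in Arjevani et al. (2023). The new step is to place the patches in a slice so that every other admissible output has a large gradient.

**Corollary 1.** *For $d\ge2$,*
$$\Lambda_{RB}(w)=\Theta\big(\min\{d,R/w\}\big),\qquad \Lambda_{RB^+}(w)=\Theta\big(\min\{d,R^2/w^2\}\big).$$
*For the simplex $\{x\ge0:\sum_ix_i=R\}$, the slice complexity is $\Omega(\min\{d,R/w\})$ and $O(\min\{d,(R/w)\sqrt{\log d}\})$.*

*In particular, let $\rho=0$ and let $\kappa$ exceed an absolute constant. Both stochastic complexities are $\Theta(N\kappa)$ for the ball when $d\ge\kappa$, and $\Theta(N\kappa^2)$ for the half-ball when $d\ge\kappa^2$.*

The last two lower bounds persist when every individual loss must be $H$-smooth, provided $d\ge N\kappa$ and $d\ge N\kappa^2$, respectively (Appendix C).

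**Range-bounded functions.** Foster et al. also obtain dimension-free rates assuming only $F(0)-\min F\le\Delta$. Under this assumption, one sign constraint rules out every dimension-free rate.

**Corollary 2.** *Let $d\ge5$ and $\Delta\ge2\cdot10^5\epsilon^2/H$. Consider convex $H$-smooth functions with $F(0)-\min F\le\Delta$ that have an unconstrained minimizer in $\{x_1\ge0\}$. Any algorithm that outputs $\hat x$ in this half-space with $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ needs $\Omega(Nd)$ samples.*

**The decomposition in the plane.** For $d=2$, $K=RB$ and $\rho=0$, Proposition 1, Theorems 1–3 and Corollary 1 give
$$\mathsf m^{\rm det}=O(\log\kappa),\qquad \mathsf m^{\rm glob}=O(N\log^5\kappa),\qquad \mathsf m^{\rm loc}=\tilde\Theta(N\sqrt\kappa).$$
Thus no polynomial in the first two complexities bounds the third.

## 5 Discussion

Logarithmic dependence on smoothness requires either room to leave $K$ or slices of small entropy. We end with one consequence and two open questions.

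1. *Two objectives.* The function $F_2=\frac H2\operatorname{dist}(\cdot,K)^2$ is convex and $H$-smooth, and it shares the minimizer $x^*$ with $F$. Moreover, $\|\nabla F(\Pi_Kx)\|\le\|\nabla F(x)\|+\|\nabla F_2(x)\|$. Taking $K=RB^+$ shows that making two convex gradients small at once needs $\Omega(N\kappa^2)$ samples in high dimension, for large $N$ and $\kappa$. This holds even though the objectives have a common minimizer and one of them is known.

2. *Local oracles for general sets.* Theorem 2 shows that slice complexity does not determine $\mathsf m^{\rm loc}$. We do not know which geometric quantity does.

3. *Computation.* Algorithm 1 may take time exponential in $\Lambda_K(w)\log\kappa$, and the constant in Theorem 1 grows rapidly with $d$. For which sets can the optimal sample complexity be attained in polynomial time?

## A Proofs from Section 3: Upper Bounds

Both of our algorithms end with the same **selection step**. Suppose a list of points in $K_\rho$ contains one with gradient norm at most $\epsilon/4$. Given $(\epsilon/8)$-accurate gradients at all of them, the point with the smallest estimate has gradient norm at most $\epsilon/2$. Since $\|\nabla F\|\le3HR$ on $K_\rho$, a total failure probability of at most $1/(6\kappa)$ then gives $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$.

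The first lemma is the center-of-gravity method with an accuracy certificate (Nemirovski et al., 2010).

**Lemma 1.** *Let $\Phi$ be convex, with subgradients of norm at most $L$ on a ball $Q$ of radius $r$. Using $O(d\log(2+L/\delta))$ $\delta$-accurate subgradients, one can find $x\in Q$ with $\Phi(x)\le\min_Q\Phi+3\delta r$.*

**Proof.** Let $Q_1=Q$. Query the centroid $x_i$ of $Q_i$ and receive $\hat g_i$. If $\hat g_i=0$, return $x_i$. Otherwise set $Q_{i+1}=\{y\in Q_i:\langle\hat g_i,x_i-y\rangle\ge0\}$. By Grünbaum's inequality, each step multiplies the volume by at most $1-1/e$. Let $\theta=\delta/(2L+2\delta)$, and stop after $T$ steps, where $(1-1/e)^T<\theta^d$.

If some $y\in Q$ had $\langle\hat g_i,x_i-y\rangle>\delta r$ for all $i$, then $Q_{T+1}$ would contain $y+\theta(Q-y)$, contradicting the volume bound. By the minimax theorem, there are therefore convex weights $\alpha_i$, determined by the observations, with $\sum_i\alpha_i\langle\hat g_i,x_i-y\rangle\le\delta r$ for all $y\in Q$. Replacing the estimates by true subgradients costs at most $2\delta r$. By convexity, $x=\sum_i\alpha_ix_i$ has the required property. ∎

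**Proof of Proposition 1.** We use the inequality $\|\nabla G\|^2\le2H'(G-\min_{\mathbb R^d}G)$ for $H'$-smooth $G$. Apply Fact 1 to $G=F+\frac\lambda2\|\cdot\|^2$.

For general $K$, take $\lambda=\epsilon^2/(2HR^2)$, so that $\min_KG\le F(x^*)+\epsilon^2/(4H)$. Then $O(\kappa+N\kappa^2)$ queries give $\mathbb EF(\hat x)-F(x^*)\le\epsilon^2/(2H)$, which suffices.

For the ball, take $\lambda=\epsilon/(2R)$. The unconstrained minimizer of $G$ has norm at most $\|x^*\|$, so it lies in $K$. Thus $O(\kappa+N\kappa)$ queries give $\mathbb EG(\hat x)-\min_{\mathbb R^d}G\le\epsilon^2/(16H)$. Hence $\mathbb E\|\nabla F(\hat x)\|\le\mathbb E\|\nabla G(\hat x)\|+\lambda R\le\epsilon$.

The deterministic bound is Lemma 1 with $Q=RB$, $L=2HR$ and $\delta=\epsilon^2/(6HR)$. ∎

For the rest of this appendix, put
$$\epsilon_1=\frac{\epsilon}{32},\qquad\lambda=\frac{\epsilon_1}{R},\qquad G=F+\frac\lambda2\|\cdot\|^2.$$
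The function $G$ is $2H$-smooth. Let $x^\circ\in RB$ be its minimizer, let $G^\circ=G(x^\circ)$, and write $\mathcal L(h)=\{G\le G^\circ+h\}$. The next lemma is recursive regularization with norm penalties.

**Lemma 2.** *Let $B(x,\ell)\subseteq2RB$. There is a procedure that uses $O(d\log^2\kappa)$ gradients of accuracy $\Theta(\epsilon/\log\kappa)$ and returns $y\in B(x,\ell)$ with the following property. If*
$$\min_z\{G(z)+\epsilon_1\|z-x\|\}\le G^\circ+\epsilon_1\ell/2,\tag{1}$$
*then $\|\nabla G(y)\|\le3\epsilon_1$.*

**Proof.** Let $J=\lceil\log_2(64\kappa)\rceil$, $\delta=\epsilon_1/(6J)$ and $r_j=2^{-j-1}\ell$. Start from $x_0=x$ and $\Phi_0=G+\epsilon_1\|\cdot-x\|$. For $j<J$, obtain $x_{j+1}$ by applying Lemma 1 to $\Phi_j$ on $B(x_j,r_j)$, and set
$$\Phi_{j+1}=\Phi_j+6\delta\|\cdot-x_{j+1}\|.$$
Return $x_J$. All these balls lie in $B(x,\ell)$, where the subgradients have norm $O(HR)$. This gives the query bound.

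Assume (1). We claim that all minimizers of $\Phi_j$ lie in $B(x_j,r_j)$. For $j=0$ this follows from (1) and $G\ge G^\circ$. If it holds for $j$, then any minimizer $u$ of $\Phi_{j+1}$ satisfies
$$6\delta\|u-x_{j+1}\|\le\Phi_j(x_{j+1})-\Phi_j(u)\le3\delta r_j,$$
which proves the claim for $j+1$. A minimizer $u$ of $\Phi_J$ has $\|\nabla G(u)\|\le\epsilon_1+6J\delta=2\epsilon_1$. Therefore $\|\nabla G(x_J)\|\le2\epsilon_1+2Hr_J\le3\epsilon_1$. ∎

**Proof of Theorem 1.** Assume for now that all gradient estimates have their stated accuracy. Set
$$\tau^2=(R/w)^{1-1/d},\qquad\delta=\frac{\epsilon_1}{\tau},\qquad h=\frac{\delta^2}{2\lambda}=\frac{\epsilon_1R}{2\tau^2}.$$

*Step 1: rounding a level set.* If $\hat g$ is a $\delta$-accurate gradient of $G$ at $x$, strong convexity gives
$$\langle\hat g,y-x\rangle\le G(y)-G(x)+h\qquad\text{for all }y.\tag{2}$$
We maintain an ellipsoid $E=c+AB\supseteq\mathcal L(h)$. We can start with $E=2RB$, since $\mathcal L(h)\subseteq B(x^\circ,R/\tau)$. In each round, obtain $\delta$-accurate gradients at the $2d$ points $c\pm Ae_i/(4d)$.

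Suppose one estimate has $\|A^\top\hat g\|>8dh$. By (2), every $y\in\mathcal L(h)$ satisfies
$$\langle\hat g,y-c\rangle\le2h+\frac{\|A^\top\hat g\|}{4d}\le\frac{\|A^\top\hat g\|}{2d}.$$
This is a shallow cut. The part of $E$ satisfying it lies in an ellipsoid of volume at most $\vartheta_d\operatorname{vol}(E)$, where $\vartheta_d<1$ depends only on $d$ (Grötschel et al., 1988, Section 3.3). We pass to that ellipsoid. Since $\mathcal L(h)$ contains a ball of radius $\sqrt{h/H}\ge R/(8\kappa)$, this happens $O_d(\log\kappa)$ times.

When no estimate qualifies, we stop. By (2) with $y=x^\circ$, each of the $2d$ points has $G-G^\circ\le h+2\cdot8dh\le17dh$. Taking their convex hull shows that
$$c+\frac{1}{4d^{3/2}}AB\subseteq\mathcal L(17dh).$$

Let $h_0=\epsilon_1w/192$ and $\theta=h_0/(17dh)=(w/R)^{1/d}/(1632d)$. Contract the last inclusion toward $x^\circ$ by the factor $\theta$. By convexity, there is a point $c'\in E$ with
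$$c'+\beta AB\subseteq\mathcal L(h_0),\qquad\beta=\frac{\theta}{4d^{3/2}}.\tag{3}$$
Note that $\beta^{1-d}=O_d(\tau^2)$. Also,
$$F(x^*)+\tfrac\lambda2\|c'\|^2\le G^\circ+h_0\le F(x^*)+\tfrac\lambda2R^2+h_0,$$
so $\|c'\|\le R+w/192$.

*Step 2: starting points.* Let $\bar R=R+w/16$ and $\ell_k=(5/6)^k\bar R$. For each of the $O(\log\kappa)$ indices $k\ge0$ with $\ell_k\ge w/32$, define
$$U_k=AB+\tfrac{\ell_k}{6}B,\qquad\Sigma_k=\{x\in c+U_k:\|x\|=\bar R-\ell_k\}.$$
Choose $X_k\subseteq\Sigma_k$ of size $O_d(\beta^{1-d})$ with $\Sigma_k\subseteq X_k+\beta U_k$.

Such a set exists by an argument of Dudley (1974). By John's theorem, we may change coordinates so that $B\subseteq U_k\subseteq\sqrt dB$. Then $\Sigma_k$ lies on the boundary of a compact convex subset of $B(c,\sqrt d)$. Nearest-point projection is 1-Lipschitz and maps the sphere $\partial B(c,2\sqrt d)$ onto that boundary. Project a $(\beta/2)$-net of the sphere, and replace each image within $\beta/2$ of $\Sigma_k$ by a nearest point of $\Sigma_k$, discarding the others.

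*Step 3: search.* Run Lemma 2 on $B(x,\ell_k)\subseteq\bar RB$ for every $k$ and every $x\in X_k$. Project the results onto $K_\rho$ and apply the selection step.

To see that some run succeeds, take the largest $k$ with $\ell_k\ge\bar R-\|c'\|$. Then $\ell_k\ge w/32$, and the sphere of radius $\bar R-\ell_k$ has a point within $\ell_k/6$ of $c'$. That point belongs to $\Sigma_k$. Hence some $x\in X_k$ lies in $c'+\beta AB+(\ell_k/3)B$. By (3), this $x$ is within $\ell_k/3$ of $\mathcal L(h_0)$. Since $h_0\le\epsilon_1\ell_k/6$, condition (1) holds.

The output $y$ of this run has $\|\nabla F(y)\|\le3\epsilon_1+\lambda\bar R\le5\epsilon/32$. Projection onto $K_\rho$ moves it by at most $\epsilon/(16H)$, so the resulting candidate has gradient norm at most $\epsilon/4$.

*Cost.* Step 1 uses $O_d(\log\kappa)$ estimates of accuracy $\epsilon_1/\tau$. Step 3 uses $O_d(\tau^2\log^3\kappa)$ estimates of accuracy $\Omega(\epsilon/\log\kappa)$. By Fact 3 and a union bound, $O_d(N\tau^2\log^6\kappa)$ queries make all of them accurate with probability at least $1-1/(6\kappa)$. ∎

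## B Proofs from Section 4: Upper Bounds

Write $\Lambda=\Lambda_K(w)$, and let $\tau,\delta,J,k$ be as in Algorithm 1. A volume comparison gives $M_K(w,r)\le5^d$. Moreover, $M_K(w,r)\ge2$ forces $r\le4R$. Thus
$$\Lambda\le\min\{d\log5,\ 16R^2/w^2\}.\tag{4}$$

**Lemma 3.** *If $r>\tau w$, then $M_K(r/\tau,r)\le e^\Lambda$.*

**Proof.** Contract toward a maximizer of $\langle\nu,\cdot\rangle$ on $K$ by the factor $\tau w/r<1$. This maps $S(\nu,r/\tau)$ into $S(\nu,w)$ and scales all distances equally. Hence $M_K(r/\tau,r)\le M_K(w,\tau w)$. By definition, $\min\{\tau^2,\log M_K(w,\tau w)\}\le\Lambda$. Since $\tau^2>\Lambda$, the claim follows. ∎

**Lemma 4.** *Suppose $\|x^*-c\|\le r$ and $\|\nabla\Phi_{c,r}(y)\|\le\delta$. Let $n=y-\Pi_K(y)$.*

1. *If $\|n\|\le w/16$, then $\|\nabla F(\Pi_{K_\rho}(y))\|\le\epsilon/4$.*
2. *Otherwise, $r>\tau w$ and $x^*\in S(n/\|n\|,r/\tau)$.*

**Proof.** Let $D=\|y-x^*\|$. We have
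$$\nabla\Phi_{c,r}(y)=\nabla F(y)+\frac\epsilon wn+\frac\delta r(y-c).$$
Take the inner product with $y-x^*$. Since $x^*$ is an unconstrained minimizer, $\langle\nabla F(y),y-x^*\rangle\ge0$. Also $\langle y-c,y-x^*\rangle\ge D^2-rD$. Therefore
$$\frac\epsilon w\Big(\|n\|^2+\langle n,\Pi_K(y)-x^*\rangle\Big)\le2\delta D-\frac\delta rD^2\le\delta r.\tag{5}$$
The left side is nonnegative, so $D\le2r$ and $\|y-c\|\le3r$.

In the first case, $\|\nabla F(y)\|\le4\delta+\epsilon/16$. Projection onto $K_\rho$ moves $y$ by at most $\epsilon/(16H)$, which gives the claim.

In the second case, let $\nu=n/\|n\|$. The point $\Pi_K(y)$ maximizes $\langle\nu,\cdot\rangle$ on $K$, so (5) gives
$$\|n\|+t_\nu(x^*)\le\frac{16\delta r}{\epsilon}=\frac{r}{16\tau}.$$
Both assertions follow. ∎

**Proof of Theorem 3.** Call level $j$ *good* if some $c\in\mathcal C_j$ is within $r=2^{-j}R$ of $x^*$. Level $0$ is good.

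Condition on the samples drawn before a good level, and fix such a $c$. The function $\Phi_{c,r}$ is $(2H+\delta/r)$-smooth. Its minimizer is within $r$ of $c$, because $x^*$ minimizes its first two terms. Adding the known penalties preserves both the convexity of the losses and their variance. By Fact 2 and Markov's inequality, with probability at least $1-2^{-k}$ one of the $k$ runs for $c$ has $\|\nabla\Phi_{c,r}(y)\|\le\delta$.

By Lemma 4, that run either records an $(\epsilon/4)$-stationary candidate or adds an $(r/2)$-net of a set containing $x^*$. In the latter case the next level is good. At level $J$ we have $r\le w$, so only the former case is possible. Thus an $(\epsilon/4)$-stationary candidate is recorded, except with probability $(J+1)2^{-k}\le1/(12\kappa)$.

By (4), $\tau=O(\kappa)$, so each batch has size $O(N\tau^2\log^3\kappa)$. There are $O(\log^2\kappa)$ batches. By Lemma 3, there are at most $(J+1)k(ke^\Lambda)^J$ candidates. By Fact 3 and a union bound, $O(N(1+\Lambda)\log^2\kappa)$ further samples give $(\epsilon/8)$-accurate gradients at all candidates, except with probability $1/(12\kappa)$. The selection step completes the proof. ∎

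## C Proofs of the Lower Bounds

Throughout this appendix,
$$g=10\epsilon,\qquad W=20w,\qquad\text{so that}\qquad W\ge\max\{w,\ \rho,\ 2g/H\}.$$
For convex $\varphi:\mathbb R^d\to\mathbb R$, let $\varphi^H(x)=\min_y\{\varphi(y)+\frac H2\|x-y\|^2\}$ be its Moreau envelope, and let $x'$ denote the minimizing $y$. The envelope is convex and $H$-smooth, and it has the same minimizers as $\varphi$. It satisfies
$$\nabla\varphi^H(x)=H(x-x')\in\partial\varphi(x'),\qquad\nabla\varphi^H(y+\xi/H)=\xi\quad\text{for }\xi\in\partial\varphi(y).\tag{6}$$

### Proof of Theorem 2

*Construction.* Assume $Q:=R/(2^{14}W)\ge16$, and set
$$\tau^2=Q^{1-1/d},\qquad\delta=g/\tau,\qquad r=R/\tau,\qquad s=4\tau W.$$
Then $\tau\ge2$, $W\le s$ and $r+s\le R$. Let $a=Re_1$.

In the $(d-1)$-dimensional ball of radius $r/2$, choose a maximal set with pairwise distances greater than $4s$. Lift it to the sphere by $u\mapsto(\sqrt{R^2-\|u\|^2},u)$. This gives a set $V\subseteq B(a,r)$ of points of norm $R$. The balls $U_v=B(v,2s)$, $v\in V$, are disjoint, and
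$$|V|\ge\Big(\frac r{8s}\Big)^{d-1}=512^{d-1}\tau^2.\tag{7}$$

With $b(x)=\frac g{2R}\big((R+3W)^2-\|x\|^2\big)_+$, define
$$\varphi_0(x)=\frac g{2R}\|x-a\|^2+b(x),$$
$$\varphi_v(x)=\frac g{2R}\|x-v\|^2+\max\big\{b(x)+\delta\|x-v\|,\ \delta s\big\}.$$
The function $\frac g{2R}\|x-v\|^2+b(x)$ is the maximum of a convex quadratic and an affine function with gradient $-gv/R$. Hence $\varphi_v$ is convex, and likewise so is $\varphi_0$. Put $F_v=\varphi_v^H$ and $F_0=\varphi_0^H$. These functions have three properties.

**(i) The point $v$ minimizes $F_v$.** We have $\varphi_v\ge\delta s$ everywhere. Equality holds at $v$, because $b(v)\le4gW=\delta s$.

**(ii) The difference $\|\nabla F_v(x)-\nabla F_0(x)\|$ is at most $6g$ everywhere, and at most $4\delta$ outside $U_v$.** Let $x'$ be the proximal point for $\varphi_v$, and let $\xi=\nabla F_v(x)$, so that $x=x'+\xi/H$. For any $\xi_0\in\partial\varphi_0(x')$, (6) and smoothness give $\|\nabla F_0(x)-\xi_0\|\le\|\xi-\xi_0\|$. The difference is therefore at most $2\|\xi-\xi_0\|$.

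- If $\|x'-v\|>s$, then near $x'$ we have $\varphi_v-\varphi_0=\frac gR\langle a-v,\cdot\rangle+\delta\|\cdot-v\|$. We can thus choose $\xi_0$ with $\|\xi-\xi_0\|\le2\delta$.
- If $\|x'-v\|\le s$, then $\|\xi\|\le2g$ and $\|\xi_0\|\le g$. In this case $\|x-x'\|\le W\le s$, so $x\in U_v$.

**(iii) If $x\in K_\rho\setminus U_v$, then $\|\nabla F_v(x)\|\ge g/2$.** By the last case above, $\|x'-v\|>s$. We may assume $\|\nabla F_v(x)\|\le g$, and then $\|x'\|\le R+2W$. Hence
$$\nabla F_v(x)=-\frac gRv+\delta\frac{x'-v}{\|x'-v\|},$$
which has norm at least $g-\delta\ge g/2$.

*Oracle.* Let $f(x;z)=F(x)+\langle z_1,x\rangle+z_2$, where $z_1\sim\mathcal N(0,\sigma^2I/d)$ and $z_2$ is an independent centered Gaussian scalar. A response is equivalent to the pair
$$\big(\nabla F(x)+z_1,\ \ F(x)-\langle\nabla F(x),x\rangle+z_2\big).$$
Outside a compact set, $F_v$ and $F_0$ agree with the envelopes of $\frac g{2R}\|x-v\|^2+\delta\|x-v\|$ and $\frac g{2R}\|x-a\|^2$. There, $D_v=F_v-F_0$ is an affine function plus a multiple of $\|x-v\|$. Thus $D_v(x)-\langle\nabla D_v(x),x\rangle$ is bounded on $\mathbb R^d$. We take the variance of $z_2$ so large that the second components contribute at most $0.01$ in total to the divergence below.

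*Change of measure.* We adapt the counting argument used for bandits (Auer et al., 2002). Fix an algorithm making $m\le N\tau^2/2600$ queries. Let $P_v$ and $P_0$ be the laws of its run on $F_v$ and $F_0$. Let $E_v$ be the event that $\hat x\in U_v$ or that more than $m/\tau^2$ queries lie in $U_v$. At most $\tau^2+1\le2\tau^2$ of these events occur simultaneously. By (7), some $v$ has $P_0(E_v)\le2\cdot512^{1-d}$.

Stop the run when the number of queries in $U_v$ first exceeds $m/\tau^2$, before that query is answered. The stopped run determines whether $E_v$ occurs. By (ii) and the chain rule, its laws satisfy
$$\mathrm{KL}(P_v\|P_0)\le\frac d{2\sigma^2}\Big(16\delta^2m+36g^2\frac m{\tau^2}\Big)+0.01\le d+0.01.$$
By data processing,
$$P_v(E_v)\le\frac{\mathrm{KL}(P_v\|P_0)+\log2}{\log(1/P_0(E_v))}\le\frac{d+0.01+\log2}{(d-1)\log512-\log2}<\frac12.$$
Property (iii) now gives $\mathbb E\|\nabla F_v(\hat x)\|\ge g/4>\epsilon$. Finally, $\tau^2=\Omega((R/w)^{1-1/d})$ uniformly in $d$. ∎

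### Proof of Theorem 4

We prove the following more precise statement.

**Lemma 5.** *Let $V\subseteq S(\nu,w)\cap B(c,r)$ consist of $M\ge16$ points with pairwise distances at least $r/2$, where $r\ge10^4W$. Let $800/N\le p\le1/2$. Then any algorithm with output in $K_\rho$ and $\mathbb E\|\nabla F(\hat x)\|\le\epsilon$ needs*
$$\Omega\Big(\min\Big\{\frac{\log M}p,\ \frac{Nr^2}{w^2}\Big\}\Big)$$
*samples, even if every loss is convex and $(H/p)$-smooth.*

Theorem 4 follows by taking $p=800/N$ and choosing $r$ with $\min\{r^2/w^2,\log M_K(w,r)\}\ge\Lambda_K(w)/2$.

**Proof.** Translate so that $c=0$. Write $t=t_\nu$, an affine function with gradient $-\nu$. Set $\beta=800gW/r^2$, so that $\beta r\le0.08g$.

*Patches.* Define
$$q(x)=\beta\max_{\|y\|\le2r}\Big(\langle y,x\rangle-\tfrac12\|y\|^2\Big),\qquad\ell_u(x)=\beta\Big(\langle u,x\rangle-\tfrac12\|u\|^2\Big)\quad(u\in V).$$
The function $q$ is convex, nonnegative and $2\beta r$-Lipschitz. We have
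$$q(x)-\ell_u(x)=\beta\max_{\|y\|\le2r}\Big(\langle y-u,x-u\rangle-\tfrac12\|y-u\|^2\Big)\le\tfrac\beta2\|x-u\|^2.\tag{8}$$
Choosing $y-u$ of length $r/8$ in the direction of $x-u$ shows that
$$q(x)-\ell_u(x)\ge\frac{\beta r^2}{128}>6gW\qquad\text{whenever }\|x-u\|\ge r/8.\tag{9}$$

For $Z\subseteq V$, let
$$\varphi_Z(x)=\max\Big\{q(x)+g\,(t(x)+3W)_+,\ \ \max_{u\in Z}\ell_u(x)+6gW\Big\}.$$
This function is convex. Each of its subgradients, and hence each gradient of $\varphi_Z^H$, has the form
$$-\theta g\nu+e,\qquad\theta\in[0,1],\quad\|e\|\le2\beta r.\tag{10}$$
In particular, these vectors have norm at most $2g$, so $\|x-x'\|\le W$ in (6). We need two further properties.

**(a) If $v\in Z$, then $\nabla\varphi_Z^H(v)=\beta v$.** On $B(v,W)$ we have $t\le2W$. By (8), the first term of $\varphi_Z$ is there at most $\ell_v+\beta W^2/2+5gW<\ell_v+6gW$. By (9), the pieces with $u\ne v$ lie below the first term. So $\ell_v+6gW$ is the only active piece at the proximal point of $v$.

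**(b) If $x\in K_\rho$ is at distance at least $r/4$ from every point of $Z$, then $\nabla\varphi_Z^H(x)$ has the form (10) with $\theta=1$.** The point $x'$ is at distance at least $r/8$ from every point of $Z$, so by (9) only the first term is active there. Moreover, $t(x')\ge-\rho-W>-3W$.

*Distributions.* Let $\eta=2(\beta r)^2/\sigma^2\le1/2$. For $v\in V$, draw a loss of one of three types:

- With probability $p$, the loss is $\varphi_Z^H/p$. Here $Z$ contains $v$, and contains each other point of $V$ independently with probability $1/2$.
- With probability $\eta$, the loss is $-\beta\langle v,\cdot\rangle/\eta$.
- Otherwise, the loss is zero.

Every loss is convex and $(H/p)$-smooth. At every point, the second moment of the gradient is at most $4g^2/p+(\beta r)^2/\eta\le\sigma^2$. The population objective
$$F_v=\mathbb E_Z\,\varphi_Z^H-\beta\langle v,\cdot\rangle$$
is convex and $H$-smooth. By (a), $\nabla F_v(v)=0$, so $F_v$ belongs to the class.

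Let $x\in K_\rho$ satisfy $\|x-v\|\ge r/4$. At most one point of $V$ is at distance less than $r/4$ from $x$, and it is not $v$. So (b) applies with probability at least $1/2$ over $Z$. Together with (10), this gives
$$\|\nabla F_v(x)\|\ge\langle\nabla F_v(x),-\nu\rangle\ge\frac g2-3\beta r\ge\frac g4.\tag{11}$$

*Indistinguishability.* Draw $v$ uniformly from $V$, and suppose the sample size satisfies
$$m\le\min\Big\{\frac{\log M}{16p},\ \frac1{8\eta}\Big\}.$$
Reveal to the algorithm the type of each sample and each set $Z$. The types are independent of $v$. By a union bound and Markov's inequality, with probability at least $3/4$ no sample has the second type and the number $k$ of samples of the first type is at most $\frac12\log M$.

Condition on such a sequence of types. For each $v$, the law of $(Z_1,\dots,Z_k)$ has density at most $2^k$ with respect to the law of $k$ independent uniform subsets of $V$. The events $\{\|\hat x-v\|<r/4\}$, $v\in V$, are disjoint, so their probabilities under this reference law sum to at most one. The conditional probability that $\|\hat x-v\|<r/4$ is therefore at most $2^k/M\le M^{-1/2}\le1/4$.

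Overall, $\|\hat x-v\|\ge r/4$ with probability at least $1/2$. By (11), some $v$ has $\mathbb E\|\nabla F_v(\hat x)\|\ge g/8>\epsilon$. Since $1/\eta=\Theta(Nr^2/w^2)$, the lemma follows. ∎

### Proofs of the corollaries

**Proof of Corollary 1.** By a volume comparison, a $(d-1)$-dimensional ball of radius $r$ contains at least $2^{d-1}$ points with pairwise distances at least $r/2$.

*Ball.* A slice of depth $w$ contains such a ball with $r=\sqrt{Rw}$, which gives the lower bound. The slice lies in $B(R\nu,\sqrt{2Rw})$, so $M_K(w,r)\ge2$ forces $r^2\le32Rw$. Together with (4), this gives the upper bound.

*Half-ball.* The flat face has radius $R$ and depth zero, which gives the lower bound. The upper bound is (4).

*Simplex.* The whole set is a slice of depth zero. Let $k$ be the largest even integer at most $\min\{d,R/w\}$. For $s\in\{\pm1\}^{k/2}$, take the point whose first $k/2$ coordinate pairs are $\frac Rk(1+s_i,1-s_i)$ and whose other coordinates vanish. These points lie at distance $r=R/\sqrt k$ from their mean. By the Gilbert–Varshamov bound, $e^{\Omega(k)}$ of them are $r$-separated. Since $r^2/w^2\ge k$, we get $\Lambda_K(w)=\Omega(k)$.

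Conversely, Maurey's sampling argument covers the simplex by $d^n$ balls of radius $R/\sqrt n$. Taking $n=\lceil25R^2/r^2\rceil$ gives $\log M_K(w,r)=O((R/r)^2\log d)$ for $r\le4R$. Bounding the minimum in the definition of $\Lambda_K$ by the geometric mean gives $\Lambda_K(w)=O((R/w)\sqrt{\log d})$. The bound $O(d)$ is (4).

The complexity statements follow from Theorem 4, Proposition 1 and $\mathsf m^{\rm glob}\le\mathsf m^{\rm loc}$. For individually $H$-smooth losses, apply Lemma 5 with $p=1/2$ and with $H/2$ in place of $H$. This gives $\Omega(\min\{d,N\kappa\})$ for the ball and $\Omega(\min\{d,N\kappa^2\})$ for the half-ball. ∎

**Proof of Corollary 2.** The proof of Lemma 5 uses $K$ only through the facts that $V\subseteq K$, that $t\ge0$ on $K$, and that $t\le w$ on $V$. It therefore applies to the half-space, with $t(x)=x_1$ and $\rho=0$. Take $r=\max\{10^4W,w\sqrt d\}$, and let $V$ be an $(r/2)$-separated set of at least $2^{d-1}$ points in $B(0,r)\cap\{x_1=0\}$. With $p=800/N$, the lemma gives the bound $\Omega(Nd)$.

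It remains to check the range. Since $0\le\varphi_Z^H\le\varphi_Z$, we have $F_v(0)\le6gW$ and $F_v(v)\ge-\beta r^2=-800gW$. Hence
$$F_v(0)-\min F_v\le806\,gW\le2\cdot10^5\epsilon^2/H,$$
whatever the value of $r$. ∎
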